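# Conditions for Consistency of Takeuchi's Criterion and Cross-Validation in High-Dimensional Multivariate Linear Regression Models under Nonnormality

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ratio of the number of responses $p$ to the sample size $n$ tends to $c\in(0,1)$, the condition for consistency of the AIC is known not to involve the error distribution. We ask whether this is also true of two criteria meant to allow for nonnormality, Takeuchi's information criterion (TIC) and leave-one-out cross-validation (CV). We assume that the squared leverages of the design sum to $o(1)$, that the true model has bounded size, and that the signal diverges. For a class of random penalties covering both criteria, we find the asymptotic price of a redundant variable. The TIC is consistent if Mardia's sample kurtosis, divided by $n^2$, stays below an explicit threshold, and it selects the full model if that ratio stays above the threshold. For every $c$, the second case occurs for some mixture of two normal distributions. CV is consistent for every $c$ under a fourth-moment condition and a lower bound on the smallest sample eigenvalue, but it can underfit without that bound. Under the same two conditions, essentially one criterion in the class both agrees with the TIC to second order and has a price independent of the error distribution. It is a jackknifed log-determinant, and it is consistent for every $c$.

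**Key words:** Cross-validation, High-dimensional asymptotic framework, Jackknife, Leverage, Multivariate kurtosis, Multivariate linear regression model, Nonnormality, TIC, Variable selection.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a nonstochastic $n\times k$ matrix of rank $k$ with $X'1_n=0$. For $j\subseteq\omega=\{1,\dots,k\}$, write $X_j$ for the $k_j$ columns indexed by $j$. The model $j$ is the normal linear regression of $Y$ on $(1_n,X_j)$. The data come from

$$Y=1_n\mu_*'+X_{j_*}\Theta_*+\mathcal E\Sigma_*^{1/2},$$

where the rows $\varepsilon_1,\dots,\varepsilon_n$ of $\mathcal E$ are independent copies of a vector $\varepsilon$ with mean $0$ and covariance $I_p$. Its distribution is unknown and may change with $n$. Variables are selected by minimizing

$$\mathrm{IC}(j)=n\log|\hat\Sigma_j|+np(\log2\pi+1)+m(j),\tag{1}$$

where $\hat\Sigma_j$ is the normal maximum likelihood estimator of the covariance matrix and $m(j)$ is a penalty. A criterion is consistent if it selects $j_*$ with probability tending to one. Two frameworks are relevant:

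- Large-sample (LS) framework: $n\to\infty$ with $p$ and $k$ fixed.
- High-dimensional (HD) framework: $n\to\infty$ and $p/n\to c\in(0,1)$.

Under normality, Yanagihara *et al.* (2015) and Fujikoshi *et al.* (2014) found that the AIC is consistent in the HD framework when the signal is strong and $c<c_a$. Here $c_a\approx0.797$ is the positive root of $2c+\log(1-c)=0$. Yanagihara (2013) obtained the same threshold under a fourth-moment condition, without independence among the coordinates of $\varepsilon$. Later work lets $k$ be proportional to $n$. Bai *et al.* (2018) treat the AIC, BIC and $C_p$ for errors with i.i.d. coordinates, and Bai *et al.* (2023) treat rules that delete one variable at a time.

Yanagihara (2013) also lists criteria of the form (1) with random penalties, including the TIC (Takeuchi, 1976) and the CV criterion (Stone, 1977). These estimate the risk without trusting the normal model. In the LS framework they have the same limiting selection probabilities as the AIC (see also Yanagihara *et al.*, 2013). Their penalties are not evaluated there in the HD framework, and we know of no later evaluation. Are their conditions for consistency also unaffected by nonnormality?

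They are not. In the HD framework, a redundant variable lowers $\log|\hat\Sigma_j|$ by about $-\log(1-c)$. We call the accompanying increase of $m(j)/n$ the *price* of the variable. Let $\ell_1,\dots,\ell_n$ be the leverages of the matrix $(1_n,\mathcal E)$, whose average tends to $c$. Under the assumptions of Section 2, the prices are asymptotically

$$\text{TIC: }\ \frac{2}{n(1-c)}\sum_{i}\ell_i(1-\ell_i),\qquad\qquad \text{CV: }\ \frac1{n(1-c)}\sum_i\frac1{1-\ell_i}-1 .$$

With equal leverages, these are the prices of the AIC and of its bias-corrected version $\mathrm{AIC_c}$. Unequal leverages lower the first price and raise the second. We obtain both formulas from one theorem on penalties that are sums of functions of leverages. That theorem also identifies the worst error distribution for each such penalty, and the penalties whose price does not depend on the distribution.

Our starting point is the exchangeability argument in Lemma 7 of Yanagihara (2013). We extend it to nonlinear functions of the leverages, including the unbounded functions that CV requires. The importance of unequal leverages in high dimensions is known in other problems; see Anatolyev and Yaskov (2017), and El Karoui and Purdom (2018) on resampling methods.

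Section 2 gives the notation and assumptions, and Section 3 gives the lemmas. Section 4 derives the conditions for consistency. Section 5 examines their dependence on the error distribution. Section 6 contains an example, and Section 7 concludes. Technical proofs are in the Appendix.

## 2. Notation and Assumptions

Let $\mathcal J$ be the family of candidate models, which may consist of all subsets of $\omega$. Let $\mathcal J_-$ be the set of candidates not containing $j_*$. Put $j_+=j\cup j_*$ and $k_*=k_{j_*}$. The projections onto the column spaces of $1_n$ and $X_j$ are $J_n$ and $P_j$. The noncentrality matrix is

$$\Omega_j=\Sigma_*^{-1/2}\Theta_*'X_{j_*}'(I_n-P_j)X_{j_*}\Theta_*\Sigma_*^{-1/2}.$$

All comparisons below are invariant under affine transformations of the responses, so we take $\mu_*=0$ and $\Sigma_*=I_p$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Limits refer to the HD framework unless otherwise stated.

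Let $h_{j,i}$ and $\ell_{j,i}$ be the $i$th diagonal elements of the projections onto $\operatorname{span}(1_n,X_j)$ and $\operatorname{span}(1_n,X_j,Y)$, respectively. If $e_{j,i}$ is the $i$th residual vector, then

$$r_{j,i}^2:=e_{j,i}'\hat\Sigma_j^{-1}e_{j,i}=n(\ell_{j,i}-h_{j,i}).\tag{2}$$

For the present model, the penalty of the TIC is (cf. Fujikoshi *et al.*, 2005)

$$m_{\rm TIC}(j)=2\sum_i h_{j,i}r_{j,i}^2+\frac1n\sum_i r_{j,i}^4-p.$$

The criterion $\mathrm{CV}(j)$ is the sum over $i$ of $-2$ times the normal log-density of the $i$th observation, evaluated at the maximum likelihood estimates from the other observations.

Let $\Phi$ be the class of continuously differentiable functions $\phi$ on $[0,1)^2$ such that, for some $C$,

$$|\partial_1\phi(s,t)|\le C(1-s)^{-2},\qquad|\partial_2\phi(s,t)|\le C(1-s)^{-1}\qquad(t\le1/2).\tag{3}$$

Call $\phi$ *regular* if it has a continuously differentiable extension to $[0,1]\times[0,1/2]$. Let $\mathrm{IC}_\phi$ be the criterion (1) with penalty

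$$m_\phi(j)=n\sum_{i=1}^n\phi(\ell_{j,i},h_{j,i})-p.$$

We single out three members $\phi_T,\phi_C,\phi_J$ of the form $f(s)-f(t)$, with

$$f_T(s)=s^2,\qquad f_C(s)=\frac{s^2}{1-s},\qquad f_J(s)=-2\log(1-s)-2s .$$

Only the first is regular. We say that $\phi$ is of *Takeuchi type* if it is twice continuously differentiable near the origin and $\phi(s,t)=(s^2-t^2)\{1+o(1)\}$ as $s\to0$, uniformly in $0\le t\le s$. All three functions are of this type.

Finally, put

$$U=(I_n-J_n)\mathcal E,\qquad N=I_n-J_n-W,\qquad \ell_i=1-N_{ii},\qquad a_i=\frac1{1-\ell_i},$$

where $W$ is the projection onto the column space of $U$. For $A\subseteq\{1,\dots,n\}$, let $\bar\varepsilon_A$ and $S_A$ be the mean and the centered matrix of sums of squares and products of the errors whose indices lie *outside* $A$. We abbreviate $S=S_\emptyset=U'U$, $S_i=S_{\{i\}}$ and $\bar\varepsilon_i=\bar\varepsilon_{\{i\}}$.

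We use the following assumptions.

- **B1.** $j_*,\omega\in\mathcal J$, $j_*\ne\omega$, and $k_*$ is bounded.
- **B2.** $\eta_n:=\sum_i\{(P_\omega)_{ii}\}^2\to0$.
- **B3.** $P(\operatorname{rank}U=p)\to1$.
- **B4.** $\min_{j\in\mathcal J_-}\operatorname{tr}(\Omega_j)/n\to\infty$.
- **B5.** $E\|\varepsilon\|^4=O(p^2)$.
- **B6.** $\max_{\#A=2}\,n/\lambda_{\min}(S_A)=O_p(1)$.

For fixed $k$, assumptions A4 and A5 of Yanagihara (2013) imply B2. When the leverages of $X$ are of equal order, B2 permits $k=o(\sqrt n)$. Assumption B3 is needed for (1) to be defined. Assumption B4 is weaker than A6 of that paper, and B5 is its A2. Assumption B6 implies B3, and it also bounds $nS_i^{-1}$ and $nS^{-1}$. We do not need B5 or B6 for regular $\phi$.

The next two lemmas are proved in Appendices A and B. The first places the TIC and CV in our class. Its part (iii) is a version of the equivalence found by Stone (1977).

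**Lemma 1**

(i) *$m_{\rm TIC}=m_{\phi_T}$.*

(ii) *CV has the form (1), with penalty $(1-n^{-1})m_{\phi_C}(j)-(2n)^{-1}m_{\phi_J}(j)$ plus a constant independent of $j$.*

(iii) *In the LS framework, suppose that B2 holds and that $\varepsilon$ has a fixed distribution with finite fourth moments. If $\phi$ is of Takeuchi type, then $m_\phi(j)-m_{\rm TIC}(j)\to_p0$ for every $j\supseteq j_*$.*

The second lemma gives examples satisfying the assumptions on the errors. Leverage limits of this kind are known; see Anatolyev and Yaskov (2017) and El Karoui and Purdom (2018).

**Lemma 2** *Let $\varepsilon=R\xi$, where either*

(a) *$R=1$, and the coordinates of $\xi$ are i.i.d. from a fixed standardized distribution with finite fourth moment; or*

(b) *$\xi\sim N_p(0,I_p)$, and $R>0$ is independent of $\xi$ and has a fixed distribution with $ER^2=1$ and $ER^4<\infty$.*

*Then B3, B5 and B6 hold. The empirical distribution of $\ell_1,\dots,\ell_n$ converges weakly in probability to the distribution $\nu$ of $\tau R^2/(1+\tau R^2)$, where $\tau>0$ is chosen so that $\nu$ has mean $c$.*

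Every finitely supported distribution $\nu$ on $(0,1)$ with mean $c$ arises in case (b). It suffices to take $R^2$ proportional to $s/(1-s)$ with $s\sim\nu$. We call these error distributions *finite normal mixtures*.

## 3. Preliminaries

Let $Q$ be an $n\times k$ matrix with orthonormal columns such that $QQ'=P_\omega$. A symmetric $n\times n$ matrix $M=M(\mathcal E)$ is *equivariant* if $M(\Pi\mathcal E)=\Pi M(\mathcal E)\Pi'$ for every permutation matrix $\Pi$. The following lemmas are proved in Appendices C, D and E.

**Lemma 3** *Suppose that B2 holds.*

(i) *If $M$ is equivariant and $\|M\|_F^2=O_p(n)$, then $\|Q'MQ-n^{-1}\operatorname{tr}(M)I_k\|\to_p0$.*

(ii) *Let $b_i$ be the $i$th column of $N$ scaled to unit length, with $b_i=0$ if that column vanishes. Then $\max_i\|Q'b_i\|\to_p0$.*

Assumptions B5 and B6 allow some leverages to approach one. The next lemma controls their effect.

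**Lemma 4** *Suppose that B5 and B6 hold.*

(i) *$\sum_i a_i^2=O_p(n)$ and $\sum_{i,l}a_i^2a_l^2N_{il}^2=O_p(n)$.*

(ii) *Let $G$ be a nonrandom matrix with $p$ rows and a bounded number of orthonormal columns. If $K$ is the projection onto the column space of $US^{-1}G$, then $\sum_i a_i^2K_{ii}=O_p(1)$.*

**Lemma 5** *Suppose that B2 and B3 hold.*

(i) *$\|Q'NQ-(1-c)I_k\|\to_p0$.*

(ii) *There is $\zeta_n=o_p(1)$ such that $\ell_i\le\ell_{j,i}\le\ell_i+\zeta_n(1-\ell_i)$ for all $i$ and all $j\supseteq j_*$.*

(iii) *Let $\psi_1,\psi_2$ be bounded Borel functions. Uniformly over unit vectors $u\in\operatorname{span}(NX)$ and $v\in\operatorname{span}(X)$,*

$$\sum_i\psi_1(\ell_i)u_i^2=\frac{\sum_i(1-\ell_i)\psi_1(\ell_i)}{n(1-c)}+o_p(1),\qquad \sum_i\psi_2(\ell_i)v_i^2=\frac1n\sum_i\psi_2(\ell_i)+o_p(1).$$

*Under B5 and B6, this remains true if $|\psi_1(s)|\le C(1-s)^{-2}$ and $|\psi_2(s)|\le C(1-s)^{-1}$. In either case, both right-hand sides are $O_p(1)$.*

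## 4. Conditions for Consistency under the HD Asymptotic Framework

For $\phi\in\Phi$, define

$$g_c(s)=\frac{1-s}{1-c}\,\partial_1\phi(s,0)+\partial_2\phi(s,0),\qquad \rho_n(\phi)=\frac1n\sum_{i=1}^ng_c(\ell_i).\tag{4}$$

We show that $\rho_n(\phi)$ is the price of a redundant variable. Assume B2 and B3, and also B5 and B6 unless $\phi$ is regular.

Let $j_*\subseteq j'\subsetneq j\subseteq\omega$ and $d=k_j-k_{j'}$. Choose an orthonormal basis $Q_j$ of $\operatorname{span}(X_j)$ that extends a basis $Q_{j'}$ of $\operatorname{span}(X_{j'})$. We have $|n\hat\Sigma_j|=|S|\,|Q_j'NQ_j|$, and likewise for $j'$. Thus $|\hat\Sigma_j|/|\hat\Sigma_{j'}|$ is the determinant of a $d\times d$ Schur complement, whose eigenvalues lie between the extreme eigenvalues of $Q'NQ$. By Lemma 5(i), uniformly in $j$ and $j'$,

$$d^{-1}\log\bigl(|\hat\Sigma_j|/|\hat\Sigma_{j'}|\bigr)=\log(1-c)+o_p(1).\tag{5}$$

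For the penalty, we use the orthogonal decomposition

$$\operatorname{span}(1_n,X_j,Y)=\operatorname{span}(1_n,\mathcal E)\oplus\operatorname{span}(NX_j)\qquad(j\supseteq j_*).\tag{6}$$

With probability tending to one, $NX$ has rank $k$. There are then orthonormal vectors $u_1,\dots,u_d\in\operatorname{span}(NX)$ and $v_1,\dots,v_d\in\operatorname{span}(X)$ such that

$$\ell_{j,i}-\ell_{j',i}=\sum_{b=1}^du_{bi}^2,\qquad h_{j,i}-h_{j',i}=\sum_{b=1}^dv_{bi}^2 .$$

The mean value theorem gives

$$\frac{m_\phi(j)-m_\phi(j')}{nd}=\frac1d\sum_{b=1}^d\sum_{i=1}^n\bigl\{\partial_1\phi(s_i,t_i)u_{bi}^2+\partial_2\phi(s_i,t_i)v_{bi}^2\bigr\},\tag{7}$$

where $\ell_i\le s_i\le\ell_i+\zeta_n(1-\ell_i)$ and $0\le t_i\le n^{-1}+\eta_n^{1/2}$.

We now replace $(s_i,t_i)$ by $(\ell_i,0)$. If $\phi$ is regular, uniform continuity shows that this changes (7) by $o_p(1)$. Otherwise, fix $\delta>0$ and $L>1$. We apply uniform continuity where $a_i\le L$ and the bounds (3) where $a_i>L$. With probability tending to one, for all $i$, $j$ and $j'$,

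$$\begin{aligned}|\partial_1\phi(s_i,t_i)-\partial_1\phi(\ell_i,0)|&\le\delta+5Ca_i^2I(a_i>L),\\ |\partial_2\phi(s_i,t_i)-\partial_2\phi(\ell_i,0)|&\le\delta+3Ca_iI(a_i>L).\end{aligned}$$

By Lemma 5(iii), the change in (7) is at most

$$2\delta+\frac{C'}n\sum_ia_iI(a_i>L)+o_p(1)\le2\delta+\frac{C'}{Ln}\sum_ia_i^2+o_p(1),$$

where $C'$ does not depend on $L$. Since $\delta$ and $L$ are arbitrary, Lemma 4(i) shows that the change is $o_p(1)$. After the replacement, Lemma 5(iii) evaluates (7) as $\rho_n(\phi)+o_p(1)$. Together with (5), this proves the following theorem.

**Theorem 1** *Let $\phi\in\Phi$. Suppose that B2 and B3 hold and, unless $\phi$ is regular, that B5 and B6 hold. Then $\rho_n(\phi)=O_p(1)$ and*

$$\max_{j_*\subseteq j'\subsetneq j\subseteq\omega}\left|\frac{\mathrm{IC}_\phi(j)-\mathrm{IC}_\phi(j')}{n(k_j-k_{j'})}-\rho_n(\phi)-\log(1-c)\right|\to_p0.\tag{8}$$

For regular $\phi$, the proof uses only the rank condition and the exchangeability of the errors. No moments are involved.

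Next, add assumptions B1 and B4, and let $j\in\mathcal J_-$. Let the columns of $G$ be an orthonormal basis of the row space of $\Theta_*$. A leading unit eigenvector $z$ of $\Omega_j$ lies in $\operatorname{span}(G)$, and its eigenvalue is at least $\operatorname{tr}(\Omega_j)/k_*$. Since $\hat\Sigma_j-\hat\Sigma_{j_+}$ is positive semidefinite,

$$\frac{|\hat\Sigma_j|}{|\hat\Sigma_{j_+}|}\ge\frac{z'\hat\Sigma_jz}{z'\hat\Sigma_{j_+}z}\ge\left(\frac{\{\operatorname{tr}(\Omega_j)/k_*\}^{1/2}}{\|\mathcal EG\|_F}-1\right)_+^2 .$$

As $E\|\mathcal EG\|_F^2\le nk_*$, the right-hand side diverges in probability, uniformly in $j$.

The penalty cannot compensate for this. If $\phi$ is regular, then $|m_\phi(j_+)-m_\phi(j)|/n$ is bounded, because both sets of leverages increase by a total of at most $k_*$. For general $\phi$, the bounds (3) and Lemma 5(ii) give, with probability tending to one,

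$$\frac{|m_\phi(j_+)-m_\phi(j)|}n\le4C\sum_ia_i^2(\ell_{j_+,i}-\ell_{j,i})+2C\sum_ia_i(h_{j_+,i}-h_{j,i}).$$

The second sum is $O_p(1)$ uniformly in $j$, by Lemma 5(iii).

For the first sum, note that every $\operatorname{span}(1_n,X_j,Y)$ contains $1_n$ and all vectors $Uw$ with $G'w=0$. The orthogonal complement of these vectors in $\operatorname{span}(1_n,X,Y)$ is $\operatorname{span}(US^{-1}G)\oplus\operatorname{span}(NX)$. Hence the differences $\ell_{j_+,i}-\ell_{j,i}$ form the diagonal of a projection of rank at most $k_*$ whose range lies in that complement. By Lemmas 4(ii) and 5(iii), $\sum_ia_i^2u_i^2=O_p(1)$ uniformly over unit vectors $u$ of the complement. The first sum is therefore uniformly $O_p(1)$, and

$$\min_{j\in\mathcal J_-}\frac1n\{\mathrm{IC}_\phi(j)-\mathrm{IC}_\phi(j_+)\}\to_p\infty.\tag{9}$$

Equations (8) and (9) yield the conditions for consistency. They do not require $j_+$ to belong to $\mathcal J$.

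**Theorem 2** *Suppose that B1, B4 and the assumptions of Theorem 1 hold.*

(i) *If $P\{\rho_n(\phi)>-\log(1-c)+\delta\}\to1$ for some $\delta>0$, then $\mathrm{IC}_\phi$ is consistent.*

(ii) *If $P\{\rho_n(\phi)<-\log(1-c)-\delta\}\to1$ for some $\delta>0$, then $\mathrm{IC}_\phi$ selects the full model $\omega$ with probability tending to one.*

Under B1–B4, the same argument applies to the AIC and the $\mathrm{AIC_c}$, whose prices are $2c$ and $(1-c)^{-2}-1$. For the distributions in Lemma 2, the bound $|g_c(s)|\le C'/(1-s)$ and Lemma 4(i) give

$$\rho_n(\phi)\to_p\int g_c\,d\nu.\tag{10}$$

We now specialize to the TIC. Let $\hat\kappa=n^{-1}\sum_ir_{\omega,i}^4-p(p+2)$ be the sample kurtosis of Mardia (1970), computed from the full model. By (2) and Lemma 5(ii), $\hat\kappa/n^2=n^{-1}\sum_i(\ell_i-c)^2+o_p(1)$. Consequently,

$$\rho_n(\phi_T)=2c-\frac{2}{1-c}\,\frac{\hat\kappa}{n^2}+o_p(1).\tag{11}$$

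Kurtosis enlarges the total penalty of the TIC, but by (11) it reduces the penalty for each additional variable.

**Corollary 1** *Suppose that B1–B4 hold, and put $\kappa_c=(1-c)\{c+\tfrac12\log(1-c)\}$.*

(i) *If $P(\hat\kappa/n^2<\kappa_c-\delta)\to1$ for some $\delta>0$, the TIC is consistent. If $P(\hat\kappa/n^2>\kappa_c+\delta)\to1$ for some $\delta>0$, it selects $\omega$ with probability tending to one.*

(ii) *In case (a) of Lemma 2, the TIC is consistent for $c<c_a$ and inconsistent for $c>c_a$.*

(iii) *In case (b) with nonconstant $R$, there is $c_R<c_a$ such that the TIC is inconsistent for every $c>c_R$.*

(iv) *For every $c\in(0,1)$, there is a mixture of two normal distributions under which the TIC selects $\omega$ with probability tending to one.*

*Proof.* Part (i) follows from (11) and Theorem 2. In the remaining parts, $\hat\kappa/n^2$ converges to the variance of $\nu$. This variance is zero in (ii). In (iii) it is positive and continuous in $c$, whereas $\kappa_c\le0$ for $c\ge c_a$. For (iv), let $\nu_\delta$ put mass $1-c$ at $c\delta$ and mass $c$ at $1-(1-c)\delta$. Its mean is $c$, and its variance $c(1-c)(1-\delta)^2$ exceeds $\kappa_c$ for small $\delta>0$. ∎

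Part (iii) covers Distribution 2 in the simulations of Yanagihara (2013). For that distribution, there is an interval of values of $c$ on which the AIC is consistent and the TIC is not.

We turn to CV. Under B1–B6, Lemma 1(ii) and the preceding bounds for $\phi_C$ and $\phi_J$ show that CV satisfies (8) and (9), with price

$$\rho_n(\phi_C)=\frac1{n(1-c)}\sum_ia_i-1+o_p(1)\ \ge\ \frac1{(1-c)^2}-1+o_p(1).$$

The inequality is Jensen's. Since $(1-c)^{-2}-1>-\log(1-c)$, we obtain the following corollary.

**Corollary 2** *Under B1–B6, CV is consistent for every $c\in(0,1)$. Its price is asymptotically at least that of the $\mathrm{AIC_c}$. Equality holds in case (a) of Lemma 2, and the inequality is strict in case (b) with nonconstant $R$.*

Assumption B6 cannot be dropped here. The next theorem, proved in Appendix F, gives errors satisfying B3 and B5 for which CV underfits. The $\mathrm{AIC_c}$ is consistent for these errors.

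**Theorem 3** *Suppose that B1, B2 and B4 hold. Let $j\in\mathcal J$ be obtained by deleting one variable from $j_*$, and suppose that $\log\operatorname{tr}(\Omega_j)=O(\log n)$. Let $\varepsilon=R\xi$, where $\xi\sim N_p(0,I_p)$ is independent of $R$. Let $R$ equal $1/n$ with probability $1-c/4$, and otherwise equal the positive value for which $ER^2=1$. Then $P\{\mathrm{CV}(j)<\mathrm{CV}(j_*)\}\to1$.*

## 5. Dependence of the Conditions on the Error Distribution

In this section we assume B1, B2 and B4. We first ask which criteria are consistent for all error distributions satisfying B5 and B6. For $x\in(0,1)$, put

$$\underline g_c(x)=\inf\left\{\int g_c\,d\nu:\ \nu\text{ has finite support in }(0,1)\text{ and mean }x\right\}.$$

This is the lower convex envelope of $g_c$. If it is finite at $c$, it has a supporting line there, so $g_c(s)\ge\underline g_c(c)+\beta(s-c)$ on $(0,1)$ for some $\beta$. Under B6, with probability tending to one, every $\ell_i$ lies in $(0,1)$ and their mean is $(p+1)/n$. Hence $\rho_n(\phi)\ge\underline g_c(c)+o_p(1)$.

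Conversely, by (10), every integral in the infimum is the limiting price under some finite normal mixture. Theorem 2 now gives the following result.

**Theorem 4** *Let $\phi\in\Phi$, and suppose that B1, B2 and B4 hold. If $\underline g_c(c)>-\log(1-c)$, then $\mathrm{IC}_\phi$ is consistent for every sequence of error distributions satisfying B5 and B6. If $\underline g_c(c)<-\log(1-c)$, then under some finite normal mixture it selects $\omega$ with probability tending to one.*

Suppose, for example, that $\phi(s,t)=f(s)-f(t)$ is regular. For the distributions $\nu_\delta$ in the proof of Corollary 1,

$$\int g_c\,d\nu_\delta\to f'(0)-f'(0)=0\qquad(\delta\to0).$$

So, for every $c$, every such criterion fails under some normal mixture. The TIC keeps the first term of the series $f_C(s)=s^2+s^3+\cdots$, and keeping any finite number of further terms does not repair it.

We next ask when the price itself is independent of the distribution. Call $\phi$ *distribution-free at $c$* if the limit (10) is the same for all finite normal mixtures.

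This property holds exactly when $g_c$ is affine. To see necessity, compare the point mass at $c$ with the distribution of mean $c$ on two points $s<c<s'$. Equality of the two integrals means that the points of the graph of $g_c$ above $s,c,s'$ are collinear. As $s$ and $s'$ are arbitrary, $g_c$ is affine. Conversely, an affine $g_c$ gives $\rho_n(\phi)\to_pg_c(c)$ for all errors satisfying B5 and B6.

Now let $\phi$ be of Takeuchi type. Its second-order Taylor polynomial at the origin is $s^2-t^2$, so

$$(1-s)\partial_1\phi(s,0)=2s+o(s),\qquad\partial_2\phi(s,0)=o(s)\qquad(s\to0).$$

If $g_c$ is affine for two values of $c$, then (4) shows that both functions on the left are affine. They must therefore equal $2s$ and $0$. If $\phi(s,t)=f(s)-f(t)$, the second function is constant, so one value of $c$ suffices, and we get $f'(s)=2s/(1-s)=f_J'(s)$.

For $\phi_J$ itself, $g_c(s)=2s/(1-c)$ is affine, and $g_c(c)=2c/(1-c)>-\log(1-c)$. We have proved the following characterization.

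**Theorem 5** *Let $\phi\in\Phi$ be of Takeuchi type.*

(i) *If $\phi$ is distribution-free at two values of $c$, then $\phi(s,0)=\phi_J(s,0)$ and $\partial_2\phi(s,0)=\partial_2\phi_J(s,0)$ for all $s$. In particular, $\rho_n(\phi)=\rho_n(\phi_J)$ for every $c$.*

(ii) *If $\phi(s,t)=f(s)-f(t)$ is distribution-free at one value of $c$, then $\phi=\phi_J$.*

(iii) *Under B1–B6, the criterion $\mathrm{IC}_{\phi_J}$ has limiting price $2c/(1-c)$ and is consistent for every $c\in(0,1)$.*

This criterion has a simple interpretation. Let $\hat\Sigma_{j,-i}$ be the estimator computed without observation $i$. The jackknife estimate (Quenouille, 1956) of the bias of $\log|\hat\Sigma_j|$ is

$$\hat B_j=(n-1)\left\{\frac1n\sum_i\log|\hat\Sigma_{j,-i}|-\log|\hat\Sigma_j|\right\}.$$

By (A.1) below,

$$\mathrm{IC}_{\phi_J}(j)=n\left\{\log|\hat\Sigma_j|-\frac{2n}{n-1}\hat B_j\right\}+\text{constant}.$$

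It thus applies the jackknife correction essentially twice to the log-determinant. Jackknife corrections have been used for model selection before, by Yanagihara (2006) and Lee *et al.* (2012). Theorem 5 shows that this particular one is forced, within our class, by requiring agreement with the TIC to second order and a distribution-free price in high dimensions.

## 6. Numerical Illustration

Take $c=1/2$. Let the errors be an equal mixture of two centered spherical normal distributions whose standard deviations have ratio $\sigma$. Then $\nu$ puts equal mass at $1/(1+\sigma)$ and $\sigma/(1+\sigma)$. By (10), the limiting prices of the TIC and CV are

$$\frac{4\sigma}{(1+\sigma)^2}\qquad\text{and}\qquad\frac{(1+\sigma)^2}{\sigma}-1.$$

The entries of Table 1 are evaluations of the limiting formulas, not simulations.

**Table 1.** Limiting price of a redundant variable for $c=1/2$

| $\sigma$ | AIC | $\mathrm{AIC_c}$ | TIC | CV | $\mathrm{IC}_{\phi_J}$ |
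|---|---|---|---|---|---|
| 1 | 1 | 3 | 1.000 | 3.000 | 2 |
| 2 | 1 | 3 | 0.889 | 3.500 | 2 |
| 3 | 1 | 3 | 0.750 | 4.333 | 2 |
| 4 | 1 | 3 | 0.640 | 5.250 | 2 |
| 10 | 1 | 3 | 0.331 | 11.100 | 2 |

The critical price is $\log2\approx0.693$, which the TIC crosses at $\sigma\approx3.48$. Under B1, B2 and B4, its probability of selecting the true model therefore tends to one at $\sigma=3$ and to zero at $\sigma=4$. The other four criteria are consistent in every row.

## 7. Conclusion and Discussion

The AIC, TIC and CV select variables in the same way in the LS framework, but they separate in the HD framework. The price charged by the AIC ignores the error distribution. The prices charged by the TIC and CV are averages of a concave and a convex function of the error leverages, so dispersion of the leverages moves them in opposite directions. For the TIC, the resulting condition involves only the observable ratio $\hat\kappa/n^2$. The jackknifed log-determinant corresponds to the affine case between the two.

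The dependence on the distribution does not appear for errors with i.i.d. coordinates and finite fourth moment, because their empirical leverage distribution collapses to a point. It becomes visible in the model of Yanagihara (2013), where only the rows are independent.

We have not treated $c=0$, the boundary case in which the price tends to $-\log(1-c)$, or $k$ proportional to $n$. Bootstrap criteria are also outside our class.

## References

Anatolyev, S. and Yaskov, P. (2017): Asymptotics of diagonal elements of projection matrices under many instruments/regressors. *Econometric Theory* **33**, 717–738.

Bai, Z. D., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023): KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z. D., Fujikoshi, Y. and Hu, J. (2018): Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

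El Karoui, N. and Purdom, E. (2018): Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research* **19**(5), 1–66.

Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014): Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. *Journal of Multivariate Analysis* **123**, 184–200.

Fujikoshi, Y., Yanagihara, H. and Wakaki, H. (2005): Bias corrections of some criteria for selecting multivariate linear models in a general nonnormal case. *American Journal of Mathematical and Management Sciences* **25**, 221–258.

Lee, H., Babu, G. J. and Rao, C. R. (2012): A jackknife type approach to statistical model selection. *Journal of Statistical Planning and Inference* **142**, 301–311.

Mardia, K. V. (1970): Measures of multivariate skewness and kurtosis with applications. *Biometrika* **57**, 519–530.

Mardia, K. V. (1971): The effect of nonnormality on some multivariate tests and robustness to nonnormality in the linear model. *Biometrika* **58**, 105–121.

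Quenouille, M. H. (1956): Notes on bias in estimation. *Biometrika* **43**, 353–360.

Stone, M. (1977): An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society, Series B* **39**, 44–47.

Takeuchi, K. (1976): Distribution of information statistics and criteria for adequacy of models. *Mathematical Science* **153**, 12–18 (in Japanese).

Xiao, H. and Zhou, W. (2010): Almost sure limit of the smallest eigenvalue of some sample correlation matrices. *Journal of Theoretical Probability* **23**, 1–20.

Yanagihara, H. (2006): Corrected version of AIC for selecting multivariate normal linear regression models in a general nonnormal case. *Journal of Multivariate Analysis* **97**, 1070–1089.

Yanagihara, H. (2013): Conditions for consistency of a log-likelihood-based information criterion in normal multivariate linear regression models under the violation of normality assumption. TR 13-11, Statistical Research Group, Hiroshima University.

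Yanagihara, H., Kamo, K., Imori, S. and Yamamura, M. (2013): A study on the bias-correction effect of the AIC for selecting variables in normal multivariate linear regression models under model misspecification. TR 13-08, Statistical Research Group, Hiroshima University.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015): A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electronic Journal of Statistics* **9**, 869–897.

## Appendix

### A. Proof of Lemma 1

Part (i) follows from (2) and the identity $2t(s-t)+(s-t)^2=s^2-t^2$.

For (ii), deleting observation $i$ subtracts $e_{j,i}e_{j,i}'/(1-h_{j,i})$ from $n\hat\Sigma_j$, and the prediction error is $e_{j,i}/(1-h_{j,i})$. The rank-one formula for determinants gives

$$\log|\hat\Sigma_{j,-i}|=\log|\hat\Sigma_j|+p\log\frac n{n-1}+\log\frac{1-\ell_{j,i}}{1-h_{j,i}}.\tag{A.1}$$

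The rank-one formula for inverses gives

$$\frac{e_{j,i}'\hat\Sigma_{j,-i}^{-1}e_{j,i}}{(1-h_{j,i})^2}=(n-1)\left(\frac1{1-\ell_{j,i}}-\frac1{1-h_{j,i}}\right).\tag{A.2}$$

Sum these identities over $i$, using $\sum_i(\ell_{j,i}-h_{j,i})=p$ and $f_C(s)=(1-s)^{-1}-1-s$.

For (iii), we have $\hat\Sigma_j\to_pI_p$ and $\max_i\|e_{j,i}-\varepsilon_i\|\to_p0$, because $\|Q'\mathcal E\|_F=O_p(1)$ and $\max_ih_{j,i}\to0$. Hence $r_{j,i}^2\le O_p(1)(1+\|\varepsilon_i\|^2)$ uniformly in $i$. It follows that $n^{-1}\sum_ir_{j,i}^4$ and $\sum_ih_{j,i}r_{j,i}^2$ are $O_p(1)$. Therefore $\max_i\ell_{j,i}\to_p0$ and $n\sum_i(\ell_{j,i}^2-h_{j,i}^2)=O_p(1)$. The definition of Takeuchi type completes the proof. ∎

### B. Proof of Lemma 2

Assumption B5 is immediate. For B6, split the observations into a fixed number $b$ of nearly equal blocks, where $2/b<1-c$. Any two observations lie in a union of two blocks, and deleting observations can only decrease $S_A$. It therefore suffices to bound the smallest eigenvalue for finitely many subsamples, each of size $n'$ with $p/n'\to c'<1$.

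We use the following theorem of Xiao and Zhou (2010). For i.i.d. standardized entries with finite fourth moment, the smallest eigenvalue of the centered sample covariance matrix converges almost surely to $(1-\sqrt{c'})^2$. This settles case (a).

In case (b), choose $r_0>0$ with $P(R\ge r_0)>c'$. For any vector $z$, summing over the subsample,

$$\min_\mu\sum_i(R_iz'\xi_i-\mu)^2\ge r_0^2\min_\mu\sum_{i:R_i\ge r_0}(z'\xi_i-\mu/R_i)^2.$$

Given the $R_i$, the last minimum is the quadratic form of a standard Wishart matrix with $\#\{i:R_i\ge r_0\}-1$ degrees of freedom. The same theorem, applied to normal entries, gives B6.

For the leverages, put $\tau_n=\operatorname{tr}S^{-1}$. By identity (D.1) below,

$$a_1=\frac n{n-1}+(R_1\xi_1-\bar\varepsilon_1)'S_1^{-1}(R_1\xi_1-\bar\varepsilon_1).$$

Here $\|S_1^{-1}\|=O_p(n^{-1})$ and $\|\bar\varepsilon_1\|=O_p(1)$, so the terms containing $\bar\varepsilon_1$ are $o_p(1)$. The conditional variance of $\xi_1'S_1^{-1}\xi_1$ is at most a constant times $\operatorname{tr}S_1^{-2}=O_p(n^{-1})$. Also $0\le\operatorname{tr}S_1^{-1}-\tau_n\le\|S_1^{-1}\|$, because $S-S_1$ has rank at most one. Thus $a_1=1+\tau_nR_1^2+o_p(1)$.

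By exchangeability and bounded convergence,

$$\frac1n\sum_i\left|\ell_i-\frac{\tau_nR_i^2}{1+\tau_nR_i^2}\right|\to_p0 .$$

The mean of the $\ell_i$ tends to $c$, and the function $t\mapsto E\{tR^2/(1+tR^2)\}$ increases strictly from $0$ to $1$. Monotonicity and the law of large numbers give $\tau_n\to_p\tau$, and the assertion follows. ∎

### C. Proof of Lemma 3

We begin with a permutation moment calculation of a classical kind; compare Mardia (1971) and Appendix G of Yanagihara (2013). Let $\alpha$ be a unit vector orthogonal to $1_n$, and put $s=\sum_i\alpha_i^4\ge1/n$. Let $x$ be a uniformly random rearrangement of $\alpha$. Writing $(n)_r$ for the falling factorial, we have

$$Ex_1^4=\frac sn,\qquad Ex_1^3x_2=\frac{-s}{(n)_2},\qquad Ex_1^2x_2^2=\frac{1-s}{(n)_2},$$

$$Ex_1^2x_2x_3=\frac{2s-1}{(n)_3},\qquad Ex_1x_2x_3x_4=\frac{3-6s}{(n)_4}.$$

Let $M$ be a fixed symmetric matrix with $M1_n=0$. Put $t=\operatorname{tr}M$, $F=\|M\|_F^2$ and $D=\sum_iM_{ii}^2$. Then $E(x'Mx)=t/(n-1)$. Grouping indices by their pattern of coincidences gives

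$$\begin{aligned}E(x'Mx)^2={}&\frac{sD}n+\frac{4sD+(1-s)(t^2+2F-3D)}{(n)_2}\\&+\frac{(2s-1)(12D-2t^2-4F)}{(n)_3}+\frac{(3-6s)(t^2+2F-6D)}{(n)_4}.\end{aligned}$$

Since $D\le F$, $t^2\le nF$ and $s\ge1/n$, there is an absolute constant $C$ such that

$$\operatorname{Var}(x'Mx)\le CsF/n.\tag{C.1}$$

The assertions of the lemma are invariant under rotation of the columns $q_1,\dots,q_k$ of $Q$. Under a uniformly random rotation, the mean of $\sum_{b,i}q_{bi}^4$ is $3\eta_n/(k+2)$. We may therefore assume that

$$k\sum_{b,i}q_{bi}^4\le3\eta_n.\tag{C.2}$$

Replace $\mathcal E$ by $\Pi\mathcal E$, where $\Pi$ is an independent uniform permutation matrix. This preserves the distribution of the errors. We condition on $\mathcal E$.

For (i), put $M^\circ=(I_n-J_n)M(I_n-J_n)$. Apply (C.1) to $M^\circ$ and to the vectors $q_b$ and $(q_b\pm q_{b'})/\sqrt2$. Polarization and (C.2) give

$$E_\Pi\left\|Q'\Pi M\Pi'Q-\frac{\operatorname{tr}M^\circ}{n-1}I_k\right\|_F^2\le C'\eta_n\frac{\|M\|_F^2}n\to_p0 .$$

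Moreover, $|\operatorname{tr}M-\operatorname{tr}M^\circ|\le\|M\|_F=O_p(\sqrt n)$ and $\operatorname{tr}M=O_p(n)$. This proves (i).

For (ii), apply (C.1) to $M=b_ib_i'$ to obtain $E(b_i'x)^4\le C's/n$. By the Cauchy–Schwarz inequality and (C.2),

$$E_\Pi\sum_i\|Q'\Pi b_i\|^4\le k\sum_{i=1}^n\sum_{r=1}^kE_\Pi(q_r'\Pi b_i)^4\le3C'\eta_n\to0.\qquad∎$$

### D. Proof of Lemma 4

Let $U_i=\varepsilon_i-\bar\varepsilon_\emptyset$ be the $i$th row of $U$, written as a column. From $S=S_i+\{n/(n-1)\}U_iU_i'$ we obtain

$$a_iS^{-1}U_i=S_i^{-1}(\varepsilon_i-\bar\varepsilon_i),\qquad a_i=\frac n{n-1}+(\varepsilon_i-\bar\varepsilon_i)'S_i^{-1}(\varepsilon_i-\bar\varepsilon_i).\tag{D.1}$$

By B5, $E\|\varepsilon_i-\bar\varepsilon_i\|^4=O(n^2)$. Together with B6, this gives $\sum_ia_i^2=O_p(n)$. It also handles the diagonal terms of the double sum in (i), since $a_i^4N_{ii}^2=a_i^2$.

For $A=\{i,l\}$ with $i\ne l$, let $\beta_{il}$ be the off-diagonal element of the inverse of the corresponding $2\times2$ block of $N$. Direct inversion and the Woodbury formula give two expressions for it:

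$$\beta_{il}=\frac{-N_{il}}{N_{ii}N_{ll}-N_{il}^2}=\frac1{n-2}+(\varepsilon_i-\bar\varepsilon_A)'S_A^{-1}(\varepsilon_l-\bar\varepsilon_A).$$

The first shows that $a_ia_l|N_{il}|\le|\beta_{il}|$. In the second, $\varepsilon_i$, $\varepsilon_l$ and $(\bar\varepsilon_A,S_A)$ are independent. Hence, for fixed $\delta>0$,

$$E\bigl[\beta_{il}^2I\{\lambda_{\min}(S_A)\ge\delta n\}\bigr]\le\frac2{(n-2)^2}+\frac{2E\|I_p+\bar\varepsilon_A\bar\varepsilon_A'\|_F^2}{\delta^2n^2}=O(n^{-1}).$$

The last step uses

$$E\|\bar\varepsilon_A\|^4\le\frac{E\|\varepsilon\|^4}{(n-2)^3}+\frac{p^2+2p}{(n-2)^2}=O(1).$$

By B6, all the indicators equal one with arbitrarily high limiting probability when $\delta$ is small. Summing over $i\ne l$ and applying Markov's inequality proves (i).

For (ii), we have $K_{ii}=U_i'S^{-1}G(G'S^{-1}G)^{-1}G'S^{-1}U_i$. The matrix inequality $(G'S^{-1}G)^{-1}\le G'SG$ and (D.1) give

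$$\sum_ia_i^2K_{ii}\le\|G'SG\|\sum_i\|G'S_i^{-1}(\varepsilon_i-\bar\varepsilon_i)\|^2.$$

The first factor is $O_p(n)$. If $G$ has $\gamma$ columns, then

$$E\bigl[\|G'S_i^{-1}(\varepsilon_i-\bar\varepsilon_i)\|^2I\{\lambda_{\min}(S_i)\ge\delta n\}\bigr]\le\frac{\gamma+p/(n-1)}{\delta^2n^2}.$$

As before, B6 and Markov's inequality show that the second factor is $O_p(n^{-1})$. ∎

### E. Proof of Lemma 5

Part (i) is Lemma 3(i) with $M=N$, whose trace is $n-p-1$ with probability tending to one.

By (6), $\ell_i\le\ell_{j,i}\le\ell_{\omega,i}$ for $j\supseteq j_*$, and

$$\ell_{\omega,i}-\ell_i=(1-\ell_i)\,b_i'Q(Q'NQ)^{-1}Q'b_i .$$

Part (ii) now follows from (i) and Lemma 3(ii).

For (iii), put $D_r=\operatorname{diag}\{\psi_r(\ell_1),\dots,\psi_r(\ell_n)\}$ for $r=1,2$. The matrices $ND_1N$ and $D_2$ are equivariant, with

$$\|ND_1N\|_F^2=\sum_{i,l}\psi_1(\ell_i)\psi_1(\ell_l)N_{il}^2,\qquad\|D_2\|_F^2=\sum_i\psi_2(\ell_i)^2 .$$

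Both quantities are $O(n)$ for bounded functions. In the unbounded case they are $O_p(n)$ by Lemma 4(i); there we set both matrices to zero on the negligible event that some $\ell_i=1$. In particular, their traces are $O_p(n)$.

Lemma 3(i) applied to $D_2$ gives the assertion for $v$. For $u=NQz/\|NQz\|$, we have

$$u'D_1u=\frac{z'Q'ND_1NQz}{z'Q'NQz}.$$

Apply Lemma 3(i) to the numerator and part (i) to the denominator. ∎

### F. Proof of Theorem 3

The errors have a density, so B3 holds and all deleted fits exist almost surely for large $n$. Let $x$ be the omitted column and $\theta'$ its row of $\Theta_*$. Put $\sigma_x^2=\|(I_n-P_j)x\|^2$, so that $\operatorname{tr}\Omega_j=\sigma_x^2\|\theta\|^2$.

We regress $x$ on $(1_n,X_j,\mathcal E+x\theta')$, whose column space is $\operatorname{span}(1_n,X_j,Y)$. Let $V$ be the residual sum of squares. When observation $i$ is deleted, let $V_i\le V$ be the residual sum of squares, $\gamma_i$ the coefficient vector of the last $p$ regressors, and $d_i$ the error in predicting $x_i$. The standard updating formulas give

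$$\frac{|\hat\Sigma_j|}{|\hat\Sigma_{j_*}|}=\frac{\sigma_x^2}{V},\qquad\frac{V_i}V=\frac{1-\ell_{j_*,i}}{1-\ell_{j,i}},\qquad\frac1{1-\ell_{j_*,i}}-\frac1{1-\ell_{j,i}}=\frac{d_i^2}{V_i}.\tag{F.1}$$

The function $(1-s)^{-1}+\log(1-s)$ is increasing, and the terms involving design leverages contribute $O(n)$ to the difference of the CV values. Hence (A.1), (A.2) and (F.1) show that, for every $i$,

$$\frac{\mathrm{CV}(j_*)-\mathrm{CV}(j)}n\ge\frac{n-2}n\,\frac{d_i^2}{V_i}-\log\frac{\sigma_x^2}{V_i}-O(1).\tag{F.2}$$

Condition on $R_1,\dots,R_n$. With probability tending to one, between $1$ and $p/2$ of them take the larger value, which is at least one. Let $i$ be the first such index.

We first bound $V_i$. Project $\theta$ onto the orthogonal complement of the errors having the larger scale, and rescale the result to a vector $\gamma_0$ with $\theta'\gamma_0=1$. Rotational invariance gives $\|\gamma_0\|^2=O_p(\|\theta\|^{-2})$. The remaining errors are independent of $\gamma_0$ and have scale $1/n$. Therefore

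$$V_i\le V\le\|\mathcal E\gamma_0\|^2=O_p\bigl(n^{-1}\|\theta\|^{-2}\bigr).\tag{F.3}$$

We next bound $d_i$ from below. Let $V^0$ and $V_i^0$ be the residual sums of squares of $x$ on $(1_n,X_j,\mathcal E)$, with and without observation $i$. Lemma 5(i) gives $V^0\ge\{1-c+o_p(1)\}\sigma_x^2$. The middle identity in (F.1), applied to this regression, and Lemma 5(ii) give $V_i^0\ge(1-\zeta_n)V^0$.

Since $V_i\ge(1-\theta'\gamma_i)^2V_i^0$, it follows from (F.3) and B4 that $\theta'\gamma_i\to_p1$. Thus $\|\gamma_i\|\ge1/(2\|\theta\|)$ with probability tending to one. Given the other observations, $d_i$ is normal with variance $R_i^2\|\gamma_i\|^2$. Whatever its conditional mean,

$$P\left\{d_i^2\ge\frac1{4\sqrt n\,\|\theta\|^2}\right\}\to1 .$$

Put $t_n=1/(\|\theta\|^2V_i)$. By (F.3), $P(t_n\ge n^{3/4})\to1$. With probability tending to one, the right-hand side of (F.2) is at least

$$\frac{t_n}{5\sqrt n}-\log t_n-\log\operatorname{tr}\Omega_j-O(1).$$

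This diverges in probability, because $\log\operatorname{tr}\Omega_j=O(\log n)$. ∎
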